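# A Square-Root Law for Virtual Inertia Placement in Well-Connected Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case studies suggest that placing virtual inertia helps greatly against localized disturbances and little against widespread ones. We locate the transition for the linearized lossless swing equations, with an $\mathscr H_2$ metric that weights angle differences by the line susceptances. Suppose that $k\ge2$ of $n$ equally damped buses receive independent disturbances of equal strength. On every connected network, unlimited inertia can reduce the cost to a fraction $O(k^2/n)$ of the cost of a large uniform allocation. Conversely, no allocation achieves a fraction below a constant times $\min\{1,k^2/n\}/\kappa$, where $\kappa$ is the condition number of the Laplacian. For bounded $\kappa$, an unbounded gain is therefore possible exactly when $k=o(\sqrt n)$. On the complete graph with equal susceptances we determine the optimal fraction in closed form, up to a relative error that vanishes as $k\to\infty$. On this graph we also treat a finite budget, with equal native inertias. An allocation given by the zeros of a Jacobi polynomial is then optimal up to a constant factor in the limit of light damping, whereas treating the disturbed buses equally can lose an unbounded factor.

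## I. Introduction

Power converters can emulate inertia, so the distribution of inertia over a grid has become a design variable. Poolla, Bolognani, and Dörfler [1] proposed to choose it by minimizing an $\mathscr H_2$ coherency metric. This problem is non-convex, and it and its extensions are usually solved numerically [1]–[3]. In the case study of [1], optimization gives a large gain when one bus is disturbed and a modest gain when all buses are. We ask how much the best allocation can achieve between these extremes.

The available analytic results leave this open. The bounds in [1, Theorem 2] involve the smallest and largest disturbance strengths. Wang et al. [4] give matrix bounds in terms of the smallest and largest disturbance-damping ratios. Both lower bounds are zero as soon as a single bus is undisturbed. Exact formulas are known when inertia is proportional to damping [5], [6], including formulas for complete and star graphs [6], but for given damping this assumption removes the freedom of placement. Pagnier and Jacquod [7] treat weak heterogeneity perturbatively, for a related metric. For a grid with undisturbed buses, we know of no earlier positive lower bound that holds uniformly over all inertia profiles.

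Our contributions are the following. Throughout, the angle penalty is the network Laplacian, as in the case study of [1].

First, for arbitrary connected networks and arbitrary damping, we prove a lower bound on the cost that holds for every allocation whenever $k\ge2$ buses are disturbed. We also construct allocations, without budget or capacity limits, whose cost obeys a bound independent of the topology. For equal damping and equal disturbances, the two bounds agree up to a constant times the Laplacian condition number $\kappa$. When $\kappa$ is bounded, they place the transition at $k\approx\sqrt n$.

Second, for the complete graph with equal susceptances, damping, and disturbances, we find the sharp constant. With unlimited inertia and $k\to\infty$, the optimal cost relative to a large uniform allocation is asymptotic to $\Phi(k/\sqrt n)$, where

$$\Phi(x)=1-\frac{\arctan(x/2)}{x}-\frac{2}{4+x^2}.\tag{1}$$

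This function behaves like $x^2/6$ near zero and like $1-\pi/(2x)$ at infinity.

Third, on the same graph we let the native inertias be equal and limit virtual inertia to a share $\tau$ of the total. The optimal relative cost is then of order $\min\{1,k^2/(\tau^2n)\}$ in the limit of light damping. The lower bound holds at every damping level.

Our allocations give unequal inertia to identical buses. Benefits of heterogeneity are known for spectral stability measures [8], [9], and vibration absorbers with distributed natural frequencies use a related effect [10]. The main new tools here are a bound on how strongly the faster modes can couple to the common motion of the grid, and a trace inequality that converts this bound into a lower bound on the cost.

Section II introduces the model and three lemmas. Section III treats general networks, and Section IV treats the complete graph. Section V evaluates an example, and Section VI concludes.

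*Notation.* The vector of ones is $\mathbf 1$, the canonical basis vectors are $e_i$, and $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. The Euclidean norm is $|\cdot|$. The inner product and norm of $L^2(0,\infty)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A vector $p$ is *balanced* if $\mathbf 1^{\mathsf T}p=0$.

## II. Problem Formulation

### A. System model and performance metric

We use the network-reduced model of [1],

$$M\ddot\theta+D\dot\theta+L\theta=V^{1/2}\eta .\tag{2}$$

The matrices $M,D,V$ are diagonal, with inertias $m_i>0$, damping coefficients $d_i>0$, and disturbance strengths $v_i\ge0$. The matrix $L$ is the Laplacian of a connected graph on $n$ buses with nonnegative weights. Its smallest and largest nonzero eigenvalues are $\underline\ell$ and $\overline\ell$. We set

$$\kappa=\overline\ell/\underline\ell,\qquad \overline d=\max_id_i,\qquad \Delta=\mathbf 1^{\mathsf T}d.$$

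Let $\theta^p$ be the response to an impulse $p$, that is, the unforced solution with $\theta(0)=0$ and $M\dot\theta(0)=p$. Both $\dot\theta^p$ and $\Pi\theta^p$ decay exponentially. For a fixed diagonal frequency penalty $S\succeq0$, the squared $\mathscr H_2$ norm of [1] with angle penalty $N=L$ is

$$f(m)=\sum_{i=1}^nv_i\int_0^\infty\Big((\theta^{e_i})^{\mathsf T}L\,\theta^{e_i}+(\dot\theta^{e_i})^{\mathsf T}S\,\dot\theta^{e_i}\Big)\,dt .$$

The angle cost $J(p)=\int_0^\infty(\theta^p)^{\mathsf T}L\theta^p\,dt$ is a positive semidefinite quadratic form in $p$. Hence

$$\sum_lp_lp_l^{\mathsf T}\preceq V\quad\Longrightarrow\quad f(m)\ge\sum_lJ(p_l).\tag{3}$$

Given native inertias $\underline m_i>0$, define

$$f^\star=\inf\{f(m): m_i\ge\underline m_i\ \text{for all } i\}.$$

A lower bound on $f^\star$ remains valid under any budget or capacity constraints.

### B. Modal description

Let $\phi_1,\dots,\phi_{n-1}$ be the undamped modes:

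$$L\phi_j=\lambda_jM\phi_j,\qquad 0<\lambda_1\le\dots\le\lambda_{n-1},\qquad\phi_j^{\mathsf T}L\phi_l=\delta_{jl}.$$

Within each eigenspace we choose them $D$-orthogonal as well. They satisfy $m^{\mathsf T}\phi_j=0$. With $y_j=\phi_j^{\mathsf T}L\theta$ we have $\theta^{\mathsf T}L\theta=\sum_{j\ge1}y_j^2$. For balanced $p$ we have $\sum_j(\phi_j^{\mathsf T}p)^2=p^{\mathsf T}L^\dagger p$.

To separate out the common motion of the grid, put

$$y_0=\frac{d^{\mathsf T}\theta}{\sqrt\Delta},\qquad b_j=\frac{d^{\mathsf T}\phi_j}{\sqrt\Delta},\qquad\tilde D=D-\frac{dd^{\mathsf T}}\Delta .$$

Since $x^{\mathsf T}\tilde Dx=\min_c\sum_id_i(x_i-c)^2$, we have $0\preceq\tilde D\preceq\overline d\,\Pi$.

**Lemma 1 (Location of the modes).** *Label the buses so that $m_1\ge\dots\ge m_n$.*

*(a) We have $\lambda_j\ge\underline\ell/m_j$.*

*(b) Let $h_j$ be the unique vector that equals $0$ at buses $1,\dots,j$, equals $1$ at bus $j+1$, and satisfies $(Lh_j)_i=0$ for $i>j+1$. Suppose that $m_j/m_{j+1}\to\infty$ and, if $j+2\le n$, that $m_{j+1}/m_{j+2}\to\infty$. Then the line spanned by $\phi_j$ converges to the line spanned by $h_j$.*

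*Proof.* We apply the Courant–Fischer theorem to $x^{\mathsf T}Lx/x^{\mathsf T}Mx$, noting that $\lambda_j$ is the $(j+1)$-th eigenvalue. The balanced vectors that vanish at buses $1,\dots,j-1$ form a space of codimension $j$. On it the quotient is at least $\underline\ell/m_j$, which proves (a).

Vectors that vanish at buses $1,\dots,j$ satisfy $|\Pi x|^2\ge|x|^2/n$, so $\lambda_j\ge\underline\ell/(nm_{j+1})$. Vectors supported on buses $1,\dots,j+1$ give $\lambda_j\le\overline\ell/m_{j+1}$. In (b) we therefore have $\lambda_jm_i\to\infty$ for $i\le j$ and $\lambda_jm_i\to0$ for $i>j+1$. By the eigenvalue equation, every limit point $x$ of $\phi_j/|\phi_j|$ has $x_i=0$ for $i\le j$ and $(Lx)_i=0$ for $i>j+1$. It is thus a multiple of $h_j$. ∎

The next lemma underlies all our lower bounds. Its first part is the usual energy balance, applied to the time integral of $\theta$.

**Lemma 2 (Conservation and reconstruction).** *Let $p$ be balanced and $\theta=\theta^p$. For every $m$,*

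$$2\int_0^\infty\theta^{\mathsf T}D\theta\,dt=p^{\mathsf T}L^\dagger p.\tag{4}$$

*For $\sigma>0$, let $g_j$ solve $\ddot g_j/\lambda_j+\sigma\dot g_j+g_j=0$ with $g_j(0)=0$ and $\dot g_j(0)=\lambda_j$. Then $\|g_j\|^2=1/(2\sigma)$ and*

$$\phi_j^{\mathsf T}p=\big\langle g_j,\ \phi_j^{\mathsf T}(\sigma L+\tilde D)\theta\big\rangle+b_j\langle g_j,y_0\rangle .\tag{5}$$

*Proof.* The quantity $m^{\mathsf T}\dot\theta+d^{\mathsf T}\theta$ is conserved and equals $\mathbf 1^{\mathsf T}p=0$. Hence $\theta$ itself decays exponentially. Put $\xi(t)=-\int_t^\infty\theta$. Integrating the equation of motion gives

$$M\dot\theta+D\theta+L\xi=0,\qquad L\xi(0)=-p.$$

The function $\theta^{\mathsf T}M\theta+\xi^{\mathsf T}L\xi$ starts at $p^{\mathsf T}L^\dagger p$ and has derivative $-2\theta^{\mathsf T}D\theta$. This proves (4).

Now put $Y=\phi_j^{\mathsf T}L\xi$ and $G=-\int_t^\infty g_j$. Then

$$\dot y_j/\lambda_j+\phi_j^{\mathsf T}D\theta+Y=0,\qquad\dot g_j/\lambda_j+\sigma g_j+G=0,$$

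with $Y(0)=-\phi_j^{\mathsf T}p$ and $G(0)=-1$. It follows that

$$\frac d{dt}\Big(\frac{g_j^2}{\lambda_j}+G^2\Big)=-2\sigma g_j^2,\qquad\frac d{dt}\Big(\frac{y_jg_j}{\lambda_j}+YG\Big)=-g_j\big(\sigma y_j+\phi_j^{\mathsf T}D\theta\big).$$

Integrate both identities and use $\phi_j^{\mathsf T}D\theta=\phi_j^{\mathsf T}\tilde D\theta+b_jy_0$. ∎

Our upper bounds use the classical modal approximation for lightly damped systems, in the following exact form.

**Lemma 3 (Light-damping limit).** *For every $m$,*

$$f_\infty(m):=\lim_{\mu\to\infty}f(\mu m)=\frac12\sum_{j=1}^{n-1}\frac{\phi_j^{\mathsf T}V\phi_j}{\phi_j^{\mathsf T}D\phi_j}.\tag{6}$$

*In particular, $f^\star\le f_\infty(m)$.*

*Proof.* The vectors $\hat\phi_0=\mathbf 1/\sqrt{\mathbf 1^{\mathsf T}m}$ and $\hat\phi_j=\sqrt{\lambda_j}\phi_j$ form an $M$-orthonormal basis. For the system with inertia $\mu m$, put $z_j=\sqrt\mu\,\hat\phi_j^{\mathsf T}M\dot\theta$ and $x=(y_1,\dots,y_{n-1},z_0,\dots,z_{n-1})$.

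Let $\hat D$ and $\hat V$ have entries $\hat\phi_j^{\mathsf T}D\hat\phi_l$ and $\hat\phi_j^{\mathsf T}V\hat\phi_l$ in the $z$-block and zeros elsewhere. Then $\dot x=(\mu^{-1/2}\Omega-\mu^{-1}\hat D)x$, and this system is exponentially stable. Here $\Omega$ is skew-symmetric, acts as $(y_j,z_j)\mapsto\sqrt{\lambda_j}(z_j,-y_j)$, and annihilates the $z_0$ direction. The Gramian $X=\sum_iv_i\int_0^\infty x^{e_i}(x^{e_i})^{\mathsf T}dt$ is the unique solution of

$$\sqrt\mu\,(\Omega X-X\Omega)=\hat DX+X\hat D-\hat V.\tag{7}$$

It is monotone in $V$ and equals $I/2$ when $V=D$, so it is bounded uniformly in $\mu$. Since $\dot\theta=\mu^{-1/2}\sum_jz_j\hat\phi_j$, the frequency part of the cost is $O(1/\mu)$.

Adding the diagonal entries of (7) indexed by $y_j$ and $z_j$ gives $2(\hat DX)_{z_jz_j}=\hat V_{z_jz_j}$. By (7), every limit point of $X$ commutes with $\Omega$. Such a limit has $X_{y_jy_j}=X_{z_jz_j}$. It also has $X_{z_lz_j}=0$ when $\lambda_l\ne\lambda_j$, where $\lambda_0=0$. Since the modes within an eigenspace are $D$-orthogonal, we obtain $X_{y_jy_j}=\hat V_{z_jz_j}/(2\hat D_{z_jz_j})$. Summing over $j\ge1$ proves (6). ∎

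For $m=d$, the modes and $\mathbf 1$ form a $D$-orthogonal basis. Then (6) gives our reference value

$$f_{\rm ref}:=f_\infty(d)=\frac12\sum_iv_i\Big(\frac1{d_i}-\frac1\Delta\Big).\tag{8}$$

With equal damping, this is the cost of a large uniform allocation.

## III. Limits of Inertia Allocation in General Networks

Formula (6) indicates how placement can help. A mode contributes little if it moves many undisturbed buses in unison, because their damping then absorbs its energy. This calls for a large coupling $b_j$. We show that the couplings of all modes from the $r$-th onward are limited in total, whatever the inertia.

### A. A lower bound for all allocations

**Theorem 4 (Performance floor).** *Suppose that $v_i\ge\underline v$ at $k\ge2$ buses. Then every allocation satisfies*

$$f(m)\ \ge\ \frac{\underline v}{24\,\kappa\,\overline d}\cdot\frac{k^3}{k^2+18n}.$$

*Proof.* Put $r=\lceil k/2\rceil$, $q=k-r$, and $\delta=\overline d/\underline\ell$. Label the buses by decreasing inertia. We first show that

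$$T:=\sum_{j\ge r}b_j^2\le\delta\,(1+4n/r).\tag{9}$$

The number $T$ is the maximum of $(d^{\mathsf T}x)^2/\Delta$ over $x\in\operatorname{span}\{\phi_j:j\ge r\}$ with $x^{\mathsf T}Lx=1$. Any such $x$ has $|\Pi x|^2\le1/\underline\ell$. By Lemma 1(a), it also satisfies

$$m_r\sum_{i\le r}x_i^2\le x^{\mathsf T}Mx\le1/\lambda_r\le m_r/\underline\ell .$$

Let $\bar x$ be the mean of the entries of $x$. The triangle inequality on the first $r$ coordinates gives $\sqrt r\,|\bar x|\le2/\sqrt{\underline\ell}$. Now (9) follows from

$$(d^{\mathsf T}x)^2/\Delta\le x^{\mathsf T}Dx\le\overline d\,\big(|\Pi x|^2+n\bar x^2\big).$$

Consider the balanced vectors that are supported on the $k$ given buses and orthogonal to $\phi_1,\dots,\phi_{r-1}$. They form a space of dimension at least $q$. Choose $L^\dagger$-orthonormal vectors $p_1,\dots,p_q$ in it. The matrix $(\phi_j^{\mathsf T}p_l)_{j\ge r,\,l\le q}$ has Frobenius norm $\sqrt q$. We split it into two terms by (5), using $\sigma=\delta(1+4n/(rq))$ for all $j$. Note that $\sigma\ge\delta$ and $\sigma q\ge T$.

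Since $0\preceq\tilde D\preceq\delta L$, we have

$$\sum_j\big(\phi_j^{\mathsf T}(\sigma L+\tilde D)\theta\big)^2\le(2\sigma)^2\,\theta^{\mathsf T}L\theta.$$

By Cauchy–Schwarz, the first term therefore has squared Frobenius norm at most $2\sigma\sum_lJ(p_l)$.

By (4) and polarization, the functions $\sqrt2D^{1/2}\theta^{p_l}$ are orthonormal. Bessel's inequality, applied to the function $g_jD^{1/2}\mathbf 1/\sqrt\Delta$, gives $\sum_l\langle g_j,y_0^{p_l}\rangle^2\le1/(4\sigma)$. The second term thus has squared Frobenius norm at most $T/(4\sigma)\le q/4$. The triangle inequality now yields

$$\sum_lJ(p_l)\ge\frac q{8\sigma}.$$

The matrix $\sum_lp_lp_l^{\mathsf T}$ is supported on the $k$ given buses and has norm at most $\overline\ell$. Hence (3) gives

$$f(m)\ge\frac{\underline v}{\overline\ell}\cdot\frac q{8\sigma}=\frac{\underline v}{8\kappa\overline d}\cdot q\cdot\frac{rq}{rq+4n}.$$

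Finally, $q\ge k/3$ and $rq\ge2k^2/9$ for $k\ge2$. ∎

### B. A graded allocation

**Theorem 5 (Topology-independent upper bound).** *If at most $k$ of the $v_i$ are nonzero, where $1\le k\le n$, then*

$$f^\star\le\frac{(k-1)(k+2)}4\cdot\frac{\sum_iv_i}{\sum_id_i}.$$

*Proof.* Let $\mathcal B$ be a set of $s\ge2$ buses. For $a\in\mathcal B$, let $h^a$ equal $1$ at $a$, equal $0$ on the rest of $\mathcal B$, and satisfy $(Lh^a)_i=0$ outside $\mathcal B$. By the maximum principle, these vectors are nonnegative and sum to $\mathbf 1$. Therefore $1/s\le\sum_a(h^a_i)^2\le1$ at every bus $i$, and

$$\sum_a(h^a)^{\mathsf T}Vh^a\le\mathbf 1^{\mathsf T}v,\qquad\sum_a(h^a)^{\mathsf T}Dh^a\ge\Delta/s.$$

Some $a\in\mathcal B$ thus satisfies $(h^a)^{\mathsf T}Vh^a/(h^a)^{\mathsf T}Dh^a\le s\,\mathbf 1^{\mathsf T}v/\Delta$.

Start with a set $\mathcal B$ of $k$ buses containing all disturbed ones. Give such a bus $a$ the label $s=|\mathcal B|$, remove it, and repeat. The last bus gets the label $1$. The buses outside the initial set get the labels $k+1,\dots,n$.

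Put $m_i=\varepsilon^i$ and let $\varepsilon\to0$. By Lemma 1(b), the $j$-th quotient in (6) tends to $h_j^{\mathsf T}Vh_j/h_j^{\mathsf T}Dh_j$. This is at most $(j+1)\mathbf 1^{\mathsf T}v/\Delta$ for $j<k$, and it is zero for $j\ge k$. Summing over $j$ gives the claim. ∎

Combining Theorems 4 and 5 with (8) gives the following.

**Corollary 6 (Square-root law).** *Let the damping be uniform, and let exactly $k\ge2$ buses be disturbed, all with the same strength. Then*

$$\frac1{12\kappa}\cdot\frac{k^2}{k^2+18n}\ \le\ \frac{f^\star}{f_{\rm ref}}\ \le\ \min\Big\{1,\frac{(k-1)(k+2)}{2(n-1)}\Big\}.$$

*Along any sequence of networks with bounded $\kappa$, we have $f^\star/f_{\rm ref}\to0$ if and only if $k/\sqrt n\to0$.*

Regular expanders have bounded $\kappa$, and so do complete graphs whose susceptances are within a constant factor of each other. Some assumption on the topology is necessary. On a path whose first $k$ buses are disturbed, the natural labelling makes $h_j$ the indicator of $\{i>j\}$. Lemmas 1 and 3 then give $f^\star/f_{\rm ref}=O(k/n)$.

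## IV. Explicit Results for a Uniform Grid

Kron reduction [11] of $n$ identical feeders joined at a passive bus gives a complete graph with equal susceptances. For this network, the local and global angle penalties of [1] are proportional. We take the damping to be uniform and the nonzero disturbances to be equal. After rescaling time and cost, this amounts to the following assumption, which holds throughout the section.

**Assumption 1 (Uniform grid).** *We have $L=\Pi$ and $D=I$. Moreover, $v_i=1$ on a set $\mathcal A$ of $k$ buses, where $2\le k<n$, and $v_i=0$ elsewhere.*

Here $f_{\rm ref}=\frac k2(1-\frac1n)$. The vectors $\psi_j=\Pi\phi_j$ form an orthonormal basis of the balanced vectors. Writing $\phi_j=\psi_j+c_j\mathbf 1$, we have $b_j=\sqrt n\,c_j$, and the eigenvalue equation reads

$$(1-\lambda_jm_i)\,\phi_{j,i}=c_j.\tag{10}$$

### A. A sharper lower bound

For $0<\tau\le1$, we say that $m$ has *virtual share at most $\tau$* if $m_i\ge(1-\tau)\mathbf 1^{\mathsf T}m/n$ for all $i$. Every allocation qualifies for $\tau=1$. If each bus has native inertia $m_0$ and the total budget is $m_{\rm bdg}>nm_0$, then every feasible allocation qualifies for $\tau=1-nm_0/m_{\rm bdg}$.

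The next two lemmas sharpen the two steps in the proof of Theorem 4.

**Lemma 7 (Coupling of the faster modes).** *If $m$ has virtual share at most $\tau$, then $\sum_{j\ge r}b_j^2\le\tau^2n/r$ for $1\le r<n$.*

*Proof.* Label the buses by decreasing inertia. Obtain $\nu$ from $m/\mathbf 1^{\mathsf T}m$ by replacing each of the first $r$ entries by their average.

Let $j\ge r$ and $c_j\ne0$. By Lemma 1(a) and (10), we have $\lambda_jm_i>1$ for $i\le r$. On these buses, $\phi_{j,i}/c_j=-1/(\lambda_jm_i-1)$ increases with $m_i$. Chebyshev's sum inequality therefore gives

$$1+\frac{\nu^{\mathsf T}\psi_j}{c_j}=\frac{\nu^{\mathsf T}\phi_j}{c_j}\le\frac{m^{\mathsf T}\phi_j}{c_j\,\mathbf 1^{\mathsf T}m}=0.$$

Thus $c_j^2\le(\nu^{\mathsf T}\psi_j)^2$ for all $j\ge r$, and $\sum_{j\ge r}c_j^2\le|\Pi\nu|^2$.

The vector $\nu'=\nu-(1-\tau)\mathbf 1/n$ is nonnegative and has sum $\tau$. Its $r$ largest entries are equal, so no entry exceeds $\tau/r$. Hence $|\Pi\nu|^2\le|\nu'|^2\le\tau^2/r$. ∎

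**Lemma 8 (Trace inequality).** *Let $p_1,\dots,p_q$ be orthonormal and balanced, and let $0<u_1\le\dots\le u_{n-1}<1$. For every $m$,*

$$2\sum_{l=1}^qJ(p_l)\ \ge\ \sum_{l=1}^q(2u_l-u_l^2)-\sum_{j=1}^{n-1}u_j^2b_j^2.\tag{11}$$

*Proof.* Use (5) with $\sigma=1/u_j$ for mode $j$, so that $\|g_j\|^2=u_j/2$. Let $U=\operatorname{diag}\{u_j\}$ and $\Gamma_{jl}=2b_jb_l\langle g_j,g_l\rangle$. Then $\Gamma\succeq0$ and $\Gamma_{jj}=u_jb_j^2$.

Let $p$ be a balanced unit vector with coordinates $a_j=\psi_j^{\mathsf T}p$, and put $E=2J(p)=2\sum_{j\ge1}\|y_j\|^2$. By (4), we have $2\|y_0\|^2=1-E$. Equation (5) reads

$$a_j=(1+1/u_j)\langle g_j,y_j\rangle+b_j\langle g_j,y_0\rangle.$$

Multiply by $2a_j$, sum over $j$, and apply Cauchy–Schwarz to each of the two sums. This gives

$$2\le\sqrt{E\;a^{\mathsf T}(U+U^{-1}+2I)a}+\sqrt{(1-E)\;a^{\mathsf T}\Gamma a}.\tag{12}$$

Let $R$ be the matrix whose columns are the coordinate vectors of the $p_l$, so that $R^{\mathsf T}R=I$. The left side of (11) depends only on the span of the $p_l$. We may therefore assume that $R^{\mathsf T}(U+U^{-1})R$ is diagonal, and write

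$$R^{\mathsf T}(U+U^{-1})R=\hat U+\hat U^{-1},\qquad\hat U=\operatorname{diag}\{\hat u_l\},\quad0<\hat u_1\le\dots\le\hat u_q<1.\tag{13}$$

The function $u+1/u$ decreases on $(0,1)$, so Cauchy interlacing gives $\hat u_l\ge u_l$.

We claim that $R\hat UR^{\mathsf T}\preceq U$. For $0<u<1$, the Stieltjes transform of the semicircle law gives

$$u=\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-t^2}}{u+u^{-1}-t}\,dt.$$

Every $Y\succ0$ satisfies $R^{\mathsf T}Y^{-1}R\succeq(R^{\mathsf T}YR)^{-1}$. Apply this to $Y=U+U^{-1}-tI$ and integrate to obtain $R^{\mathsf T}UR\succeq\hat U$. By (13), it follows that $R^{\mathsf T}U^{-1}R\preceq\hat U^{-1}$. Hence $U^{-1/2}R\hat U^{1/2}$ is a contraction, which proves the claim.

Put $\gamma_l=\hat u_l(R^{\mathsf T}\Gamma R)_{ll}$. The claim yields

$$\sum_l\gamma_l=\operatorname{Trace}(\Gamma R\hat UR^{\mathsf T})\le\operatorname{Trace}(\Gamma U)=\sum_ju_j^2b_j^2.\tag{14}$$

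Now apply (12) to $p_l$, write $u=\hat u_l$ and $E=2J(p_l)$, and multiply by $2u$:

$$4u\le2(1+u)\sqrt{uE}+2\sqrt{u(1-E)\gamma_l}\le(1+u)(u+E)+u(1-E)+\gamma_l.$$

This simplifies to $E+\gamma_l\ge2\hat u_l-\hat u_l^2$, and the right side is at least $2u_l-u_l^2$. Sum over $l$ and use (14). ∎

For $x>0$, define

$$w_{j,k}=\min\{j(j+1),\lfloor k^2/4\rfloor\},\qquad H(k,x)=\sum_{j=1}^{k-1}\frac{w_{j,k}}{w_{j,k}+x}.$$

**Theorem 9 (Performance floor for the uniform grid).** *Under Assumption 1, every allocation with virtual share at most $\tau$ satisfies $f(m)\ge\frac12H(k,\tau^2n)$.*

*Proof.* Put $x=\tau^2n$, $r=\lceil k/2\rceil$, $w_j=w_{j,k}$, and $u_j=w_j/(w_j+x)$, with $u_0=0$. We have $w_j=j(j+1)$ for $j<r$ and $w_j=r(k-r)$ for $j\ge r$. Hence $\sum_{j=s}^{k-1}1/w_j=1/s$ for $1\le s\le r$. Summation by parts and Lemma 7 give

$$\sum_{j=1}^{n-1}u_j^2b_j^2=\sum_{s=1}^r(u_s^2-u_{s-1}^2)\sum_{j\ge s}b_j^2\le\sum_{j=1}^{k-1}u_j^2\,\frac x{w_j}=\sum_{j=1}^{k-1}(u_j-u_j^2).$$

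Apply Lemma 8 to an orthonormal basis $p_1,\dots,p_{k-1}$ of the balanced vectors supported on $\mathcal A$. Together with (3), this gives $2f(m)\ge\sum_{j<k}u_j$. ∎

### B. Allocations from Jacobi polynomials

Let $\mathcal A=\{1,\dots,k\}$. Consider allocations $m_i=1/a_i$ with

$$0<a_1<\dots<a_k<1=a_{k+1}=\dots=a_n,$$

and let $P$ be a polynomial of degree $n$ with zeros $a_i$. We use the known correspondence between the critical points of a polynomial and the eigenvalues of a compressed diagonal matrix [12], which is easily verified here.

For each $j\le k$, the derivative $P'$ has a zero $\lambda_j\in(a_j,a_{j+1})$. The vector with entries $x_i=1+\lambda_j/(a_i-\lambda_j)$ has mean one and satisfies $\Pi x=\lambda_jMx$. It equals $1/(1-\lambda_j)$ outside $\mathcal A$, and

$$|x|^2=n+W(\lambda_j),\qquad W(\lambda):=-\lambda^2P''(\lambda)/P(\lambda).$$

The other $n-1-k$ modes have eigenvalue one and vanish on $\mathcal A$. Thus (6) becomes

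$$2f_\infty(m)=\sum_{j=1}^k\Big(1-\frac{n-k}{(1-\lambda_j)^2\,(n+W(\lambda_j))}\Big).\tag{15}$$

We choose $P$ so that $W$ is explicit at the critical points. For an integer $0\le r\le k$ and a real $\alpha>-1$, put

$$P_{r,\alpha}(\lambda)=\lambda^{r-\alpha}\frac{d^{k-r}}{d\lambda^{k-r}}\Big[\lambda^{\alpha+k-r}(1-\lambda)^{n-r}\Big]=\lambda^r(1-\lambda)^{n-k}Q(\lambda).$$

By Rodrigues' formula, $Q$ is the Jacobi polynomial of degree $k-r$ for the weight $\lambda^\alpha(1-\lambda)^{n-k}$ on $(0,1)$. Its zeros are simple and lie in $(0,1)$ [13, Sections 3.3 and 4.3].

**Lemma 10 (Critical points).** *Let $\beta=\alpha+k+1-2r$. At every critical point $\lambda\in(0,1)$ of $P=P_{r,\alpha}$,*

$$(1-\lambda)W(\lambda)=r(r-\alpha)+n\beta\lambda.$$

*Proof.* Expanding $(1-\lambda)^{n-r}$ and differentiating termwise gives $P=\sum_{i=0}^{n-r}\pi_i\lambda^{r+i}$, where

$$\frac{\pi_{i+1}}{\pi_i}=\frac{(i+r-n)(i+r+\beta)}{(i+1)(i+1+\alpha)}.\tag{16}$$

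In terms of $\vartheta=\lambda\,d/d\lambda$, this says that

$$(\vartheta-r)(\vartheta-r+\alpha)P=\lambda(\vartheta-n)(\vartheta+\beta)P.$$

At a critical point in $(0,1)$ we have $P\ne0$, $\vartheta P=0$, and $\vartheta^2P=\lambda^2P''$. Substituting these gives the claim. ∎

**Theorem 11 (Optimal cost with unlimited inertia).** *Under Assumption 1,*

$$\sum_{j=1}^{k-1}\frac{w_{j,k}}{w_{j,k}+n}\ \le\ 2f^\star\ \le\ \sum_{j=1}^k\frac{w_{j,k+1}+k}{w_{j,k+1}+n}.\tag{17}$$

*Consequently, with $\Phi$ as in (1) and an absolute implied constant,*

$$f^\star=\frac k2\,\Phi\Big(\frac k{\sqrt n}\Big)\Big(1+O\Big(\frac1k+\frac1{\sqrt n}\Big)\Big).\tag{18}$$

*Proof.* The lower bound in (17) is Theorem 9 with $\tau=1$.

For the upper bound, take $r=\lceil(k+1)/2\rceil$, $q=k+1-r$, and $\alpha=r-q\in\{0,1\}$. Then $\beta=0$ and $r(r-\alpha)=rq=\lfloor(k+1)^2/4\rfloor$. Put $a_i=\varepsilon^{r+1-i}$ for $i\le r$, let $a_{r+1},\dots,a_k$ be the zeros of $Q$, and let $\varepsilon\to0$.

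For $j<r$, Lemma 1(b) applies. The vector $h_j$ equals $1/(j+1)$ at all buses beyond $j+1$. The $j$-th quotient in (6) therefore tends to $(j(j+1)+k)/(j(j+1)+n)$.

The derivative of $P_{r,\alpha}$ has a zero of order $r-1$ at the origin and $q$ simple zeros in $(0,1)$. By continuity of roots, $\lambda_r,\dots,\lambda_k$ tend to these $q$ zeros. At each of them, Lemma 10 gives

$$(1-\lambda)^2(n+W(\lambda))=(1-\lambda)^2n+(1-\lambda)rq\le n+rq.$$

Each corresponding term of (15) thus has a limit of at most $(rq+k)/(rq+n)$. This proves (17).

For (18), consider the nondecreasing function

$$\chi(t)=\frac{\min(t,k/2)^2}{n+\min(t,k/2)^2}.$$

Its integral $F=\int_0^k\chi$ equals $k\Phi(k/\sqrt n)$ and satisfies $F\ge\frac k2\chi(k)\ge\frac k{10}\min\{1,k^2/n\}$. We have

$$w_{j,k}\ge(1-k^{-2})\min(j,k/2)^2,\qquad w_{j,k+1}\le(1+1/k)^2\min(j+1,k/2)^2.$$

Comparing sums with integrals gives

$$H(k,n)\ge(1-k^{-2})(1-2/k)F,\qquad H(k+1,n)\le(1+1/k)^2(1+4/k)F.$$

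The right side of (17) exceeds $H(k+1,n)$ by $\sum_{j\le k}k/(w_{j,k+1}+n)$. Since $w_{j,k+1}\ge j^2/4$, this excess is at most $k\min\{k/n,\pi/\sqrt n\}$, which is $O(1/k+1/\sqrt n)\,F$. ∎

The asymptotically optimal design thus has two parts. About half of the disturbed buses receive widely separated inertias. The others receive inertias inversely proportional to the zeros of a Jacobi polynomial.

### C. Budget and capacity constraints

The design above uses unbounded inertia ratios. A finite budget suffices to attain the correct order.

**Theorem 12 (Allocation of a finite budget).** *Let Assumption 1 hold. Suppose that each bus has native inertia $m_0$, that $m_{\rm bdg}=nm_0/(1-\tau)$ with $0<\tau<1$, and that there are no capacity limits. Put $\Psi=k\min\{1,k^2/(\tau^2n)\}$.*

*(a) Every feasible allocation has $f(m)\ge\Psi/33$.*

*(b) Let $a_1,\dots,a_k$ be the zeros of the Jacobi polynomial of degree $k$ for the weight $\lambda^{k/\tau-k-1}(1-\lambda)^{n-k}$ on $(0,1)$. Assign $m_i=m_0/a_i$ on $\mathcal A$ and $m_i=m_0$ elsewhere. This allocation is feasible, and $\lim_{m_0\to\infty}f(m)\le\Psi/2$.*

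*(c) Every allocation that is constant on $\mathcal A$ has $f(m)\ge(k-1)/2$.*

*Proof.* (a) In Theorem 9, keep only the last $\lfloor k/2\rfloor\ge k/3$ terms of $H$. Each has $w_{j,k}\ge2k^2/9$, so each is at least $\frac2{11}\min\{1,k^2/(\tau^2n)\}$.

(b) The allocation corresponds to $P=P_{0,\alpha}$ with $\alpha=k/\tau-k-1>-1$ and $\beta=k/\tau$. By (16), the reciprocals of the zeros of $P$ sum to $-\pi_1/\pi_0=n\beta/(\alpha+1)=n/(1-\tau)$. The budget is therefore met exactly.

Also by (16), the zeros of $P$ have mean $-\pi_{n-1}/(n\pi_n)=1-k/(n+\beta-1)$. The zeros of $P'$ have the same mean, and $n-k-1$ of them equal one. Hence $\lambda_1,\dots,\lambda_k$ have mean $\beta/(n+\beta-1)\le\beta/n$.

Lemma 10 gives $(1-\lambda_j)^2(n+W(\lambda_j))\le n(1+(\beta-1)\lambda_j)$. Insert this into (15) and apply Jensen's inequality. Since $k\le\beta$ and $k<n$, we obtain

$$2f_\infty(m)\le k\Big(1-\frac{n-k}{n+\beta^2-\beta}\Big)=k\,\frac{\beta^2-\beta+k}{n+\beta^2-\beta}\le k\min\Big\{1,\frac{\beta^2}n\Big\}.$$

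(c) If $p$ is balanced and supported on $\mathcal A$, then $\theta^p(t)$ is a scalar multiple of $p$. By (4), $J(p)=|p|^2/2$. Apply (3) to an orthonormal basis of these vectors. ∎

For the primary control effort metric, [1, Theorem 3] gives equal inertia to equally disturbed buses with equal limits. Parts (b) and (c) show that this rule can lose a factor of order $\tau^2n/k^2$ once angle differences are penalized.

Capacity limits are much more restrictive than a budget.

**Corollary 13 (Bounded inertia ratio).** *Under Assumption 1, if $\max_im_i\le\rho\min_im_i$, then*

$$2f(m)\ge k-1-\frac{(\rho-1)^2}{4\rho}.$$

*Proof.* From $m^{\mathsf T}\phi_j=0$ we get $c_j=-m^{\mathsf T}\psi_j/\mathbf 1^{\mathsf T}m$. Hence $\sum_jb_j^2$ is the variance of the $m_i$ divided by their squared mean. Numbers in $[1,\rho]$ with mean $t$ have variance at most $(\rho-t)(t-1)$, and $(\rho-t)(t-1)/t^2\le(\rho-1)^2/(4\rho)$. Apply Lemma 8 to the basis used in Theorem 9, and let all $u_j\to1$. ∎

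## V. Case Study: A 100-Bus Uniform Grid

We evaluate the formulas for $n=100$ and a budget that doubles the total inertia, so that $\tau=1/2$. Achieved costs refer to the limit $m_0\to\infty$. Lower bounds hold for every $m_0$.

(a) With two disturbed buses, the uniform allocation costs $0.99$. Dividing the virtual inertia equally between the two gives $m_1=m_2=51m_0$ and a cost of at least $0.5$.

(b) For the same disturbances, Theorem 12 gives $Q(\lambda)\propto1-102\lambda+1751\lambda^2$. The resulting inertias are $(51\pm\sqrt{850})m_0$, or about $80.2m_0$ and $21.8m_0$. The critical points solve $1751\lambda^2-136\lambda+2=0$, and (15) gives a cost of about $0.085$. By Theorem 9, no feasible allocation goes below $1/52\approx0.019$.

(c) With fifty disturbed buses, the uniform allocation costs $24.75$. Every feasible allocation costs at least $\frac12H(50,25)\approx21.07$. No optimization method can therefore save more than $15\%$.

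(d) The case study in [1] caps each inertia at four times its native value. With this cap and fifty disturbed buses, Corollary 13 gives a cost above $24.2$ for any budget.

## VI. Conclusions

We have bounded what any placement of virtual inertia can achieve for the coherency metric of [1] with angle penalty $L$. On networks with bounded condition number, equal damping, and $k\ge2$ equal disturbances, the optimal relative cost with unlimited inertia is of order $\min\{1,k^2/n\}$. On the uniform grid we obtained its exact asymptotics and an explicit budgeted allocation of optimal order.

Three questions remain open. Our upper bounds are attained in the limit of light damping, and we have not quantified how quickly this limit is approached. For a finite budget, our bounds differ by a constant factor. Finally, the lower bound for general networks weakens as $\kappa$ grows, so it does not locate the transition for sparse, geographically extended grids.

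## References

[1] B. K. Poolla, S. Bolognani, and F. Dörfler, "Optimal placement of virtual inertia in power grids," *IEEE Transactions on Automatic Control*, vol. 62, no. 12, 2017. arXiv:1510.01497.

[2] B. K. Poolla, D. Groß, and F. Dörfler, "Placement and implementation of grid-forming and grid-following virtual inertia and fast frequency response," *IEEE Transactions on Power Systems*, vol. 34, no. 4, 2019.

[3] J. Krajacic, M. A. Desai, O. Stanojev, and G. Hug, "Dynamic optimization of virtual inertia and damping in converter-based power systems," arXiv:2606.10426, 2026.

[4] Z. Wang, K. Xi, A. Cheng, H. X. Lin, A. C. M. Ran, J. H. van Schuppen, and C. Zhang, "Synchronization of power systems under stochastic disturbances," arXiv:2108.04667, 2021.

[5] F. Paganini and E. Mallada, "Global analysis of synchronization performance for power systems: bridging the theory-practice gap," arXiv:1905.06948, 2019.

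[6] X. Wu, K. Xi, A. Cheng, H. X. Lin, J. H. van Schuppen, and C. Zhang, "Explicit formulas for the variance of the state of a linearized power system driven by Gaussian stochastic disturbances," arXiv:2302.06326, 2023.

[7] L. Pagnier and P. Jacquod, "Optimal placement of inertia and primary control: a matrix perturbation theory approach," arXiv:1906.06922, 2019.

[8] F. Molnar, T. Nishikawa, and A. E. Motter, "Asymmetry underlies stability in power grids," *Nature Communications*, vol. 12, 2021.

[9] A. N. Montanari, P. Zanin, and A. E. Motter, "Disorder-promoted stability," arXiv:2609.25226, 2026.

[10] I. M. Koç, A. Carcaterra, Z. Xu, and A. Akay, "Energy sinks: Vibration absorption by an optimal set of undamped oscillators," *Journal of the Acoustical Society of America*, vol. 118, no. 5, pp. 3031–3042, 2005.

[11] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Transactions on Circuits and Systems I*, vol. 60, no. 1, 2013.

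[12] R. Pereira, "Differentiators and the geometry of polynomials," *Journal of Mathematical Analysis and Applications*, vol. 285, 2003.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
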